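\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The worst-case cost of making an indefinite preconditioner positive definite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how well a symmetric indefinite system $Ax=b$ can be preconditioned in the worst case by a symmetric positive definite (SPD) matrix built only from an approximation $C$ of $A$. We assume that $-\eta|A|\le C-A\le\eta|A|$ for a fixed $\eta\in(0,1)$ and that $A$ has condition number at most $\kappa$. The minimal residual method preconditioned by $|C|^{-1}$ then reduces the residual, in the norm that it minimizes, by a factor $\varepsilon\le1/2$ in
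\[
O\bigl((\log\kappa)^{(4/\pi)\arcsin\eta}\,\log(1/\varepsilon)\bigr)
\]
steps. Our main result is a matching lower bound. For every large $\kappa$ and every $\varepsilon\le1/2$ there is a matrix $C$, of large order, such that \emph{every} SPD preconditioner needs this order of steps for some such $A$ and some initial residual. Thus, in this setting, the absolute value preconditioning of Vecharynski and Knyazev cannot be improved by more than a constant factor. In contrast, a stationary iteration that uses the indefinite matrix $C$ directly converges at the rate $\eta$ for every $\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Saddle point problems, time-harmonic wave equations, and interior eigenvalue computations all lead to linear systems $Ax=b$ with a real nonsingular symmetric indefinite matrix. Often one has a simpler symmetric matrix $C\approx A$, obtained, e.g., from an incomplete factorization or a simplified model, and wishes to turn it into a \emph{preconditioner} $T$.

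One possibility is $T=C^{-1}$. This matrix is indefinite, so it cannot be used in the preconditioned minimal residual method (PMINRES)~\cite{ESW,PS}. The other possibility is to convert $C$ into a symmetric positive definite (SPD) matrix. This preserves the short recurrences and the optimality of PMINRES.

Several conversions are known. Gill, Murray, Poncele\'on, and Saunders~\cite{GMPS} modify the block diagonal factor of a symmetric indefinite factorization. Vecharynski and Knyazev~\cite{VK} propose \emph{absolute value} (AV) preconditioning, which aims at $T\approx|A|^{-1}$, where $|A|=(A^2)^{1/2}$. They observe that PMINRES needs at most two steps if $T=|A|^{-1}$, and they bound the spectrum of $TA$ when $T^{-1}$ is spectrally equivalent to $|A|$. The choice $T=|C|^{-1}$ is used, e.g., for symmetrized Toeplitz systems in~\cite{PW}.

We ask how much of the two-step convergence can be retained, by this or any other conversion, if $C$ is not exact. We measure the error in the norm of the problem:
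\begin{equation}\label{eq:eta}
|(v,(C-A)v)|\le\eta\,(v,|A|v)\quad\text{for all }v,\qquad 0<\eta<1.
\end{equation}
This is the standard hypothesis of relative perturbation theory for indefinite matrices~\cite{VS}. If $A$ is SPD, it is spectral equivalence, and $T=C^{-1}$ gives a convergence rate that depends only on $\eta$. If $A$ is indefinite, a stationary iteration based on $C^{-1}$ still has such a rate.

We show that no conversion to an SPD matrix retains this property. For matrices with condition number $\kappa(A)\le\kappa$, where $\kappa$ is large, the best possible worst-case number of PMINRES steps is of the order
\begin{equation}\label{eq:order}
(\log\kappa)^{(4/\pi)\arcsin\eta}\,\log(1/\varepsilon),
\end{equation}
and $T=|C|^{-1}$ attains it. The lower bound is the main contribution of this paper. It allows $T$ to be any SPD matrix, however expensive, chosen with full knowledge of $C$, $\eta$, $\kappa$, and $\varepsilon$, but not of $A$ or $b$. It bounds the iteration count itself, which does not follow from a bound on the condition number of $TA$. Throughout, we assume exact arithmetic and a fixed preconditioner, measure residuals in the $T$-norm, and place no limit on the order of the matrices.

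The closest earlier results known to us come from operator theory. Kato~\cite{Kato73} showed that the absolute value is not Lipschitz continuous in the operator norm, and gave an estimate with a logarithmic loss. McIntosh~\cite{McI} constructed a counterexample to Kato's square root problem for sectorial forms. For indefinite forms, Grubi\v{s}i\'c, Kostrykin, Makarov, and Veseli\'c~\cite[Example~2.11]{GKMV} showed that a form bound for an operator need not pass to its absolute value. It is therefore to be expected that $|C|$ can be a poor substitute for $|A|$. These works do not give the rate~\eqref{eq:order}, and they do not consider other SPD substitutes or iteration counts. Our construction uses Kato's inequality for fractional powers of accretive operators~\cite{Kato61}, which we rederive because we need its remainder term.

Section~\ref{sec:upper} proves the upper bound for $T=|C|^{-1}$. Section~\ref{sec:lower} introduces a model problem and proves the lower bound for all SPD preconditioners. Section~\ref{sec:concl} contains conclusions.

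\section{AV preconditioning with an approximate matrix}\label{sec:upper}

We fix $\eta\in(0,1)$ and set
\[
\varphi=\arcsin\eta,\qquad \beta=\varphi/\pi\in(0,1/2).
\]
The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide positive constants that depend only on $\eta$. Hermitian matrices are ordered as quadratic forms, $\Re X=(X+X^*)/2$, $\Im X=(X-X^*)/(2i)$, and $\Lambda(X)$ is the spectrum of $X$.

Given an SPD matrix $T$, step $k$ of PMINRES minimizes $\|r\|_T=(r,Tr)^{1/2}$ over the residuals $r=p(AT)r^{(0)}$, where $\deg p\le k$ and $p(0)=1$. Let $k(T,A,\varepsilon)$ be the least $k$ such that $\|r^{(k)}\|_T\le\varepsilon\|r^{(0)}\|_T$ for every $r^{(0)}$. For symmetric matrices the usual polynomial bound is attained by some initial residual~\cite{GG}. Hence $k(T,A,\varepsilon)\le k$ if and only if there is a real polynomial $p$ with
\begin{equation}\label{eq:poly}
\deg p\le k,\qquad p(0)=1,\qquad |p|\le\varepsilon\ \text{ on }\Lambda(TA).
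\end{equation}

\begin{definition}
A real nonsingular symmetric matrix $A$ is \emph{compatible} with a real symmetric matrix $C$ if~\eqref{eq:eta} holds.
\end{definition}

We record two simple consequences. First, $A-\eta|A|\le C\le A+\eta|A|$, so the ratios $\lambda_j(C)/\lambda_j(A)$ of the ordered eigenvalues lie in $[1-\eta,1+\eta]$; see~\cite{VS}. In particular, $A$ and $C$ have the same inertia, and their condition numbers differ by at most the factor $(1+\eta)/(1-\eta)$.

Second, let
\begin{equation}\label{eq:M}
D=|A|,\qquad J=\sign(A),\qquad M=JD^{-1/2}CD^{-1/2}.
\end{equation}
Then~\eqref{eq:eta} means that $\|M-I\|\le\eta$, i.e., $M^*M+(1-\eta^2)I\le M+M^*$. A congruence with $M^{-1}$ shows that $(1-\eta^2)M^{-1}$ satisfies the same inequality. Therefore the iteration
\begin{equation}\label{eq:rich}
x^{(j+1)}=x^{(j)}+(1-\eta^2)\,C^{-1}(b-Ax^{(j)})
\end{equation}
reduces the $|A|$-norm of the error at least by the factor $\eta$ at every step.

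The following theorem estimates the quality of $|C|^{-1}$ as an AV preconditioner in the sense of~\cite[Definition~2.2]{VK}.

\begin{theorem}\label{thm:upper}
Let an indefinite $A$ be compatible with $C$. Let $\nu$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain the modulus of a negative eigenvalue of $C$. Then
\begin{equation}\label{eq:equiv}
\nu^{-2\beta}|C|\ \lesssim\ |A|\ \lesssim\ \nu^{2\beta}|C|.
\end{equation}
\end{theorem}

\begin{proof}
We use the notation~\eqref{eq:M}. The numerical range of $M$ lies in the disk $|z-1|\le\eta$, and hence in the sector $|\arg z|\le\varphi$. Thus the Hermitian matrices $P$ and $Q$ defined by $P+Q=\Re M/\cos\varphi$ and $P-Q=\Im M/\sin\varphi$ are positive semidefinite. In the strip $|\Im w|<\pi/2$ we set $M(w)=e^wP+e^{-w}Q$. Then $M(i\varphi)=M$ and
\begin{equation}\label{eq:accr}
\Re M(w)\ge(1-\eta)\cos(\Im w)\,e^{-|\Re w|}I.
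\end{equation}
Let $\mathcal S$ be the union of the intervals $[2^j,2^{j+2}]$ over the $\nu$ indices in the statement, so that $\int_{\mathcal S}ds/s\le\nu\log4$. We introduce the analytic functions
\[
F_\pm(w)=\int_{\mathcal S}\bigl(M(w)\mp isA^{-1}\bigr)^{-1}\frac{ds}{s},\qquad F=F_+-F_-.
\]

Since $M\mp isA^{-1}=JD^{-1/2}(C\mp isI)D^{-1/2}$, we have
\[
F(i\varphi)=2iD^{1/2}ZD^{1/2}J,\qquad Z=\int_{\mathcal S}(C^2+s^2I)^{-1}ds.
\]
For each negative eigenvalue $\lambda$ of $C$, the set $\mathcal S$ contains $[|\lambda|,2|\lambda|]$. Hence $|C|^{-1}-C^{-1}\le10Z$, and
\begin{equation}\label{eq:red}
\|D^{1/2}|C|^{-1}D^{1/2}\|\le(1-\eta)^{-1}+5\|F(i\varphi)\|.
\end{equation}

For real $w$, the matrix $M(w)$ is Hermitian positive definite. With $H=M(w)^{-1/2}A^{-1}M(w)^{-1/2}$, we obtain
\begin{equation}\label{eq:real}
\|F(w)\|\le\|M(w)^{-1}\|\,\Bigl\|\int_{\mathcal S}2H(I+s^2H^2)^{-1}ds\Bigr\|\le\frac{\pi e^{|w|}}{1-\eta}.
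\end{equation}

We now interpolate between the real axis and the upper edge of the strip. Fix a complex unit vector $v$, and put $f_\pm=v^*F_\pm v$ and $f=f_+-f_-$. By~\eqref{eq:accr}, $\Re f_\pm>0$. Therefore $h=\sqrt2\,\Re(\sqrt{f_+}+\sqrt{f_-})$ is a positive harmonic function with $|f|^{1/2}\le h$, and $h(i\varphi)\lesssim\nu^{1/2}$. Let
\[
g(w)=\frac{\nu^{2iw/\pi}f(w)}{1+\cosh w},\qquad \varphi<\psi<\pi/2.
\]
Since $|1+\cosh w|=\cosh(\Re w)+\cos(\Im w)$, estimate~\eqref{eq:accr} shows that $g$ is bounded for $0\le\Im w\le\psi$. The subharmonic function $|g|^{1/2}-\nu^{-\psi/\pi}h$ is thus bounded above there. It is nonpositive for $\Im w=\psi$, and by~\eqref{eq:real} it is at most $(2\pi/(1-\eta))^{1/2}$ for $\Im w=0$. By the Phragm\'en--Lindel\"of principle, the latter bound holds at $w=i\varphi$. Letting $\psi\to\pi/2$ gives $|g(i\varphi)|\lesssim1$, i.e., $|f(i\varphi)|\lesssim\nu^{2\beta}$.

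The norm of a matrix is at most twice its numerical radius. Hence~\eqref{eq:red} yields $|C|^{-1}\lesssim\nu^{2\beta}D^{-1}$, which is the right inequality in~\eqref{eq:equiv}. The left one follows from $|C|=C|C|^{-1}C$ and $CD^{-1}C\le(1+\eta)^2D$.
\end{proof}

\begin{corollary}\label{cor:upper}
If an indefinite $A$ is compatible with $C$, $\kappa\ge\max\{2,\kappa(A)\}$, and $0<\varepsilon\le1/2$, then
\[
k(|C|^{-1},A,\varepsilon)\lesssim(\log\kappa)^{4\beta}\log(1/\varepsilon).
\]
\end{corollary}

\begin{proof}
By~\cite[Corollary~2.4]{VK}, the inequalities $\delta_0T^{-1}\le|A|\le\delta_1T^{-1}$ imply that $\Lambda(TA)\subset[-\delta_1,-\delta_0]\cup[\delta_0,\delta_1]$. The relative residual after $k$ steps is then at most $2\bigl((\delta_1-\delta_0)/(\delta_1+\delta_0)\bigr)^{\lfloor k/2\rfloor}$; see~\cite{ESW}. Theorem~\ref{thm:upper} gives $\delta_1/\delta_0\lesssim\nu^{4\beta}$, and $\nu\le2+\log_2\kappa(C)\lesssim\log\kappa$.
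\end{proof}

Only the negative eigenvalues enter Theorem~\ref{thm:upper}. For the shifted Laplacian $A=L-c^2I$ studied in~\cite{VK}, they lie in $(-c^2,-\gamma]$, where $-\gamma$ is the one closest to zero. In this case $\nu\lesssim1+\log(c^2/\gamma)$, however fine the mesh is.

\section{A lower bound for all SPD preconditioners}\label{sec:lower}

Our \emph{model problem} is the diagonal matrix $C_{N,m}$ with the eigenvalues $\pm2,\pm2^2,\dots,\pm2^N$, each of multiplicity $m$.

\begin{theorem}\label{thm:lower}
There are $c_0>0$ and $N_0$, depending only on $\eta$, with the following property. Let $N\ge N_0$ and $0<\varepsilon\le1/2$, and let $m$ be sufficiently large in terms of $\eta$, $N$, and $\varepsilon$. Then for every SPD matrix $T$ of order $2Nm$ there is a matrix $A$ compatible with $C_{N,m}$ such that
\begin{equation}\label{eq:lower}
k(T,A,\varepsilon)\ge c_0N^{4\beta}\log(1/\varepsilon).
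\end{equation}
\end{theorem}

\begin{corollary}\label{cor:lower}
For every $\kappa\ge\kappa_0(\eta)$ and $0<\varepsilon\le1/2$ there is a matrix $C$ such that all compatible $A$ are indefinite with $\kappa(A)\le\kappa$, and
\[
\min_{T\ \mathrm{SPD}}\ \max_{A\ \mathrm{compatible\ with}\ C}k(T,A,\varepsilon)\gtrsim(\log\kappa)^{4\beta}\log(1/\varepsilon).
\]
\end{corollary}

\begin{proof}
Take $N=\lfloor\log_2(\kappa(1-\eta)/(1+\eta))\rfloor$ in Theorem~\ref{thm:lower}.
\end{proof}

The rest of the section proves Theorem~\ref{thm:lower}. We first construct a segment of compatible matrices whose direction has rank one and is large relative to $|C|$. We then place such segments on small invariant subspaces of $C_{N,m}$. Each of them allows us to add an eigenvalue of $TA$ without moving those already chosen. Finally, we show that for any $T$ the eigenvalues obtained in this way fill a set that is too large for~\eqref{eq:poly}.

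\subsection{A segment of compatible matrices}

Given a nonsingular symmetric $C$, we call a symmetric matrix $B$ \emph{admissible} if $|C|^{1/2}B|C|^{1/2}$ is compatible with $C$. For example,
\begin{equation}\label{eq:scal}
\alpha\sign(C)\ \text{ is admissible for }\ (1+\eta)^{-1}\le\alpha\le(1-\eta)^{-1}.
\end{equation}

\begin{lemma}\label{lem:segment}
Let $C_0=\diag(\gamma_1,\dots,\gamma_n)$, where $(-1)^{j-1}\gamma_j>0$ and $|\gamma_j|\ge2|\gamma_{j+1}|$, and let $S_0=\sign(C_0)$. There are a real symmetric $B_0$ and a real vector $u$ such that $B_0+\tau uu^*$ is admissible for $C_0$ for all $\tau\in[-1,1]$, and
\[
\Re(S_0B_0)\ge I,\qquad\|B_0\|\le\sec^2\varphi,\qquad\|u\|^2\gtrsim n^{2\beta}.
\]
\end{lemma}

\begin{proof}
We write $\Gamma=|C_0|$ and $S=S_0$.

\emph{Step 1: an orthogonal Cauchy matrix.} Consider the partial fraction expansion
\[
\Theta(z)=\prod_{j}\frac{z+\gamma_j}{z-\gamma_j}=1+\sum_j\frac{q_j^2}{z-\gamma_j},\qquad
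q_j^2=2\gamma_j\prod_{l\ne j}\frac{\gamma_j+\gamma_l}{\gamma_j-\gamma_l}.
\]
Exactly $j-1$ factors of the last product are negative, so we can take $q_j>0$. The modulus of each factor is at least $(1-2^{-|j-l|})/(1+2^{-|j-l|})$. Hence $q_j^2\gtrsim|\gamma_j|$, and the vector $f=\Gamma^{-1/2}q$ satisfies $\|f\|^2\gtrsim n$.

Let $K_{jl}=q_jq_l/(\gamma_j+\gamma_l)$. From $\Theta(z)\Theta(-z)=1$ we get $\Theta(-\gamma_j)=0$ and $\Theta'(-\gamma_j)=-q_j^{-2}$, i.e.,
\[
\sum_l\frac{q_l^2}{\gamma_j+\gamma_l}=1,\qquad\sum_l\frac{q_l^2}{(\gamma_j+\gamma_l)^2}=\frac1{q_j^2}.
\]
Subtracting two instances of the first identity shows that the rows of $K$ are orthogonal, and the second normalizes them. Thus $K^2=I$, a special case of the classical inversion formula for Cauchy matrices~\cite{Sch}. Also, $KC_0+C_0K=qq^*$.

The matrix $U=KS$ is orthogonal, and $SUS=U^{-1}$. The similar matrix $X=\Gamma^{-1/2}U\Gamma^{1/2}$ has the entries $f_jf_l\gamma_l/(\gamma_j+\gamma_l)$. Consequently,
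\begin{equation}\label{eq:X}
X+X^*=ff^*,\qquad X^{-1}=SXS,\qquad\|X^{-1}\|=\|X\|\le2\|f\|^2.
\end{equation}

\emph{Step 2: Kato's inequality with a remainder.} The eigenvalues of $X$ lie on the right half of the unit circle. The principal power $V=U^{-\beta}$ is therefore real and orthogonal. With $R_s=(X+sI)^{-1}$ and $c_\beta=\sin(\pi\beta)/\pi$, we have
\[
Y:=\Gamma^{-1/2}V\Gamma^{1/2}=X^{-\beta}=c_\beta\int_0^\infty s^{-\beta}R_s\,ds,\qquad SYS=Y^{-1}.
\]
By~\eqref{eq:X}, $R_s+R_t^*=(s+t)R_sR_t^*+R_sff^*R_t^*$. We multiply this identity by $c_\beta^2(st)^{-\beta}/(s+t)$ and integrate over $s,t>0$. The integrals converge absolutely because $0<2\beta<1$. Using $c_\beta\int_0^\infty t^{-\beta}(s+t)^{-1}dt=s^{-\beta}$ and $c_{2\beta}=2c_\beta\cos\varphi$, we obtain
\begin{equation}\label{eq:kato1}
\Re(Y^2)=\cos\varphi\,(YY^*+\Omega),\qquad
\Omega=c_\beta^2\int_0^\infty\!\!\int_0^\infty\frac{R_sff^*R_t^*}{(st)^\beta(s+t)}\,ds\,dt.
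\end{equation}
The kernel $1/(s+t)$ is positive semidefinite, so $\Omega\ge0$. The same argument for $X^*$ gives
\begin{equation}\label{eq:kato2}
\Re(Y^2)\ge\cos\varphi\,Y^*Y.
\end{equation}

To estimate $\Omega$, let $z=X^{-1}f$. Then $zz^*=X^{-1}+X^{-*}=Sff^*S$, so $\|z\|=\|f\|$. The number $z^*R_sf=z^*(I+sX^{-1})^{-1}z$ is nonnegative for all $s>0$. By~\eqref{eq:X}, it is at least $\|f\|^2/2$ for $s\le s_0=1/(6\|f\|^2)$. Integrating over $[0,s_0]^2$ only, we find that
\begin{equation}\label{eq:Omega}
\|\Omega\|\ge z^*\Omega z/\|z\|^2\gtrsim\|f\|^2s_0^{1-2\beta}\gtrsim n^{2\beta}.
\end{equation}

\emph{Step 3: the center of the segment.} We set
\[
A_0=\sec\varphi\;VC_0V^*,\qquad B_0=\Gamma^{-1/2}A_0\Gamma^{-1/2}=\sec\varphi\;SY^{-1}Y^*.
\]
Let $H=Y^{-1}Y^*$. Multiplying~\eqref{eq:kato1} and~\eqref{eq:kato2} by $Y^{-1}$ on the left and $Y^{-*}$ on the right gives $\Re H\ge\cos\varphi\,I$ and $\Re H\ge\cos\varphi\,HH^*$. The first inequality means that $\Re(SB_0)\ge I$. The second gives $\|H\|\le\sec\varphi$, i.e., $\|B_0\|\le\sec^2\varphi$.

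Let $D=|A_0|=\sec\varphi\,V\Gamma V^*$ and $J=\sign(A_0)=VSV^*=V^2S$. Then
\[
JC_0=\Gamma^{1/2}Y^2\Gamma^{1/2},\quad
D=\sec\varphi\,\Gamma^{1/2}YY^*\Gamma^{1/2},\quad
C_0D^{-1}C_0=\cos\varphi\,\Gamma^{1/2}Y^*Y\Gamma^{1/2}.
\]
The matrix $\Delta=\Re(JC_0)-\cos^2\varphi\,D$ commutes with $J$, and by~\eqref{eq:kato1} it equals $\cos\varphi\,\Gamma^{1/2}\Omega\Gamma^{1/2}\ge0$. For $E=C_0-A_0$, inequality~\eqref{eq:kato2} yields
\[
\eta^2D-ED^{-1}E=2\Re(JC_0)-C_0D^{-1}C_0-\cos^2\varphi\,D\ge\Delta.
\]
In particular, $\Delta\le D$. Adding $(\eta D\pm E)D^{-1}(\eta D\pm E)\ge0$ to the left-hand side and dividing by $2\eta$, we obtain
\begin{equation}\label{eq:slack}
\eta D\pm E\ge\Delta/2.
\end{equation}

\emph{Step 4: the direction of the segment.} Write $\Delta=\Delta_++\Delta_-$, where $\Delta_\pm=(I\pm J)\Delta/2\ge0$. By~\eqref{eq:Omega}, for one of the signs $\sigma$ the largest eigenvalue $\mu$ of $\Gamma^{-1/2}\Delta_\sigma\Gamma^{-1/2}$ satisfies $\mu\gtrsim n^{2\beta}$. Let $u$ be a corresponding eigenvector with $\|u\|^2=\mu/4$, and let $d=\Gamma^{1/2}u$. Then $Jd=\sigma d$ and $dd^*\le\Delta/4\le D/4$.

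For $|\tau|\le1$, the matrix $A_\tau=A_0+\tau dd^*$ equals $J(D+\sigma\tau dd^*)$. The second factor is SPD and commutes with $J$, so it is $|A_\tau|$. By~\eqref{eq:slack},
\[
\eta|A_\tau|\pm(C_0-A_\tau)\ge\Delta/2-2dd^*\ge0.
\]
Thus $A_\tau=\Gamma^{1/2}(B_0+\tau uu^*)\Gamma^{1/2}$ is compatible with $C_0$.
\end{proof}

The lemma implies that $\|B_0^{-1}\|\le1$. Since all the matrices $B_0+\tau uu^*$ are nonsingular, the vector $\xi_0=B_0^{-1}u$ satisfies
\begin{equation}\label{eq:xi}
|u^*\xi_0|<1,\qquad\cos^2\varphi\,\|u\|\le\|\xi_0\|\le\|u\|.
\end{equation}
Hence both $B_0+uu^*$ and its inverse $B_0^{-1}-\xi_0\xi_0^*/(1+u^*\xi_0)$ have norm $\gtrsim n^{2\beta}$ for large $n$. This already shows that both inequalities in~\eqref{eq:equiv} are sharp up to constants.

To treat other preconditioners, we need a resolvent estimate.

\begin{lemma}\label{lem:res}
In the setting of Lemma~\ref{lem:segment}, let $n\ge n_0(\eta)$ and $\rho=\cos^4\varphi/16$. Let $x_1,\dots,x_n$ be complex numbers with $|x_j|\le\rho$ and $\Im x_j\ge0$. Assume that $\Im x_j\ge t$ for all odd $j$, or for all even $j$. Then
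\[
\Im\,u^*(B_0-\diag(x_j))^{-1}u\gtrsim t\,n^{2\beta}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_\pm=(I\pm S_0)/2$. We have $u^*S_0\xi_0=\xi_0^*S_0B_0\xi_0\ge\|\xi_0\|^2$. By~\eqref{eq:xi}, $2|u^*\Pi_\pm\xi_0|\ge\cos^4\varphi\,\|u\|^2-1$. For large $n$ this gives $\|\Pi_\pm\xi_0\|\ge4\rho\|u\|$.

The vector $\xi=(B_0-\diag(x_j))^{-1}u$ satisfies $\|\xi-\xi_0\|\le2\rho\|u\|$, so $\|\Pi_\pm\xi\|\ge2\rho\|u\|$. Finally, $\Im\,u^*\xi=\sum_j(\Im x_j)|\xi_j|^2\ge4t\rho^2\|u\|^2$.
\end{proof}

\subsection{Residual polynomials on sets of large logarithmic measure}

Let $p(0)=1$ and $\deg p\le k$, and let $|p|\le\varepsilon$ at the points $0<t_0<\dots<t_k$. Lagrange interpolation gives
\begin{equation}\label{eq:lagr}
1\le\varepsilon\sum_{j=0}^k\prod_{l\ne j}|1-t_j/t_l|^{-1}.
\end{equation}
We deduce a logarithmic form of the Remez inequality by the classical comparison with Chebyshev nodes; cf.~\cite{BE}.

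\begin{lemma}\label{lem:remez}
Let $p(0)=1$, $\deg p\le k$, and $|p|\le\varepsilon<1$ on a finite union $\mathcal E\subset(0,\infty)$ of compact intervals. If $\int_{\mathcal E}dt/t\ge\ell\ge2$, then $k\ge\frac13e^{\ell/2}\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $s_0<\dots<s_k$ be the extremal points of the Chebyshev polynomial of degree $k$ for $[1,e^\ell]$, normalized to have maximum $1$ there. Choose $t_j\in\mathcal E$ with $\int_{\mathcal E\cap(0,t_j]}dt/t=\log s_j$. Then $t_l/t_j\ge s_l/s_j$ for $l>j$, so the sum in~\eqref{eq:lagr} does not decrease if each $t_j$ is replaced by $s_j$. The new sum is the modulus of the Chebyshev polynomial at zero. It is at most
\[
\bigl((e^{\ell/2}+1)/(e^{\ell/2}-1)\bigr)^k\le\exp(3ke^{-\ell/2}).\qedhere
\]
\end{proof}

\subsection{Placing the eigenvalues}\label{sub:place}

From now on, $C=C_{N,m}$ and $S=\sign(C)$. We fix an integer $k\ge1$ and an SPD matrix $T$, and we assume that
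\begin{equation}\label{eq:assume}
k(T,A,\varepsilon)\le k\quad\text{for every $A$ compatible with $C$}.
\end{equation}
Our goal is to show that $k\gtrsim N^{4\beta}\log(1/\varepsilon)$ if $N\ge N_0(\eta)$ and $m$ is large in terms of $N$ and $k$.

Let $W=|C|^{1/2}T|C|^{1/2}$. If $A=|C|^{1/2}B|C|^{1/2}$, then $TA$ is similar to $WB$, which is symmetric in the $W^{-1}$-inner product. Orthogonality below is Euclidean unless stated otherwise. The \emph{relative distance} between nonzero reals $\lambda$ and $\mu$ is $|\log(\lambda/\mu)|$ if they have the same sign, and is infinite otherwise.

A \emph{configuration of size $l$} consists of
\begin{enumerate}
\item an admissible matrix $B$;
\item a $C$-invariant subspace $\mathcal L$ of codimension at most $4Nl$, such that $Bv=Sv$ for $v\in\mathcal L$;
\item $l$ eigenvectors of $WB$, orthogonal to $\mathcal L$, whose eigenvalues have pairwise relative distances greater than $1/k$.
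\end{enumerate}
The matrix $B=S$ gives a configuration of size zero.

The sizes are bounded by a number $l_*$ that depends only on $k$. Indeed, a sufficiently large configuration contains $k+1$ eigenvalues of one sign whose consecutive ratios are as large as we wish. As these ratios grow, the sum in~\eqref{eq:lagr} tends to $1$. Since $\varepsilon\le1/2$, this contradicts~\eqref{eq:assume} and~\eqref{eq:poly}.

We fix a configuration of the largest size, and denote the set of its $l$ eigenvalues by $\mathcal F$. A \emph{modification} is a matrix $B'$ obtained as follows. We take a $C$-invariant subspace $\mathcal V\subset\mathcal L$ with $\dim\mathcal V\le2N$, and replace the diagonal block $S|_{\mathcal V}$ of $B$ by a block admissible for $C|_{\mathcal V}$. Absolute values respect orthogonal direct sums, so $B'$ is admissible. The matrix $B$ itself is a modification.

\begin{lemma}\label{lem:max}
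For every modification $B'$, each eigenvalue of $WB'$ is within relative distance $1/k$ of $\mathcal F$.
\end{lemma}

\begin{proof}
The $l$ chosen eigenvectors are orthogonal to $\mathcal V$, so they are eigenvectors of $WB'$ with the same eigenvalues. Suppose that $WB'$ has an eigenvector $z$ whose eigenvalue is farther from $\mathcal F$. Let $\mathcal L'$ consist of the vectors of $\mathcal L$ that are orthogonal to $\mathcal V$ and to the components of $z$ in the $2N$ eigenspaces of $C$. Then $B'$, $\mathcal L'$, and the $l+1$ eigenvectors form a larger configuration, which is impossible.
\end{proof}

Let $\Sigma$ be the set of points within relative distance $2/k$ of $\mathcal F$, and let
\[
\Sigma_\pm=\{s\in\mathbb R:\ \pm e^s\in\Sigma\}.
\]
These sets are finite unions of compact intervals. We call a component of $\Sigma_\pm$, and the corresponding component of $\Sigma$, \emph{long} if the former has length at least $2\eta$.

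\begin{lemma}\label{lem:long}
At most $4Nl_*^2$ eigenvalues of $WB$, counted with multiplicity, lie outside the long components of $\Sigma$.
\end{lemma}

\begin{proof}
For $\lambda\in\mathcal F$, let $I_\lambda=\lambda\,[e^{-1/k},e^{1/k}]$, and let $\mathcal Z_\lambda$ be the spectral subspace of $WB$ for $I_\lambda$. By Lemma~\ref{lem:max}, these intervals cover $\Lambda(WB)$. It suffices to show that $I_\lambda$ lies in a long component whenever $\dim\mathcal Z_\lambda>4Nl_*$.

In that case there is a nonzero $z\in\mathcal Z_\lambda\cap\mathcal L$. Let $\mathcal V$ be spanned by its components in the eigenspaces of $C$. Replace $S|_{\mathcal V}$ by $\alpha S|_{\mathcal V}$, with $\alpha$ as in~\eqref{eq:scal}. The resulting modification satisfies $WB'z=\alpha WBz$. If $\mu$ and $r$ are the center and radius of $\alpha I_\lambda$, then
\[
\|(WB'-\mu I)z\|_{W^{-1}}\le r\|z\|_{W^{-1}}.
\]
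Hence $WB'$ has an eigenvalue in $\alpha I_\lambda$, and $\alpha\lambda\in\Sigma$ by Lemma~\ref{lem:max}. As $\alpha$ varies, $\log\alpha$ covers an interval that contains zero and has length at least $2\eta$.
\end{proof}

\subsection{The measure of the resulting set}

We estimate $\Sigma$ using the harmonic measure of the upper half-plane,
\[
\omega(\zeta,\mathcal E)=\frac1\pi\int_{\mathcal E}\frac{\Im\zeta}{|t-\zeta|^2}\,dt.
\]
For $\zeta=ie^a$ and $t=\pm e^s$, its density with respect to $s$ is $1/(2\pi\cosh(s-a))$, which is comparable to $e^{-|s-a|}$.

Suppose that $w\ne0$ and that $B'+\tau ww^*$ is a modification for every $\tau\in[-1,1]$. Consider
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=w^*(B'-\zeta W^{-1})^{-1}w=\sum_j\frac{(w^*z_j)^2}{\mu_j-\zeta},
\end{equation}
where $(\mu_j,z_j)$ are $W^{-1}$-orthonormal eigenpairs of $WB'$. This function maps the upper half-plane into itself. If $\lambda$ is real and $|\Phi(\lambda)|\ge1$, then $\lambda$ is an eigenvalue of $WB'$, or of $W(B'+\tau ww^*)$ with $\tau=-1/\Phi(\lambda)$. Lemma~\ref{lem:max} thus gives the first of the two relations
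\begin{equation}\label{eq:loewner}
\{\lambda\in\mathbb R:|\Phi(\lambda)|\ge1\}\subset\Sigma,\qquad
\omega\bigl(\zeta,\{|\Phi|<1\}\bigr)=\omega\bigl(\Phi(\zeta),(-1,1)\bigr).
\end{equation}
The second is Loewner's lemma. It holds because both sides are bounded harmonic functions of $\zeta$ with the same boundary values outside a finite set.

\begin{lemma}\label{lem:measure}
Let $N\ge N_0(\eta)$, and let $m$ be sufficiently large in terms of $N$ and $k$. Then, with $|\cdot|$ denoting length,
\begin{equation}\label{eq:alt}
|\Sigma_+|+|\Sigma_-|\ge16\beta\log N\qquad\text{or}\qquad|\Sigma_+\cap\Sigma_-|\ge4\beta\log N-O(1).
\end{equation}
\end{lemma}

\begin{proof}
We assume that the first inequality fails, and prove the second.

\emph{Step 1: one vector in each eigenspace.} Let $G(\zeta)=(B-\zeta W^{-1})^{-1}$. Let $\mathcal G$ be the set of integers within distance $N$ of $\Sigma_+\cup\Sigma_-$; it has at most $l_*(2N+5)$ elements. For the $2N$ distinct eigenvalues $\gamma$ of $C$, we successively choose real unit eigenvectors $v_\gamma\in\mathcal L$ with two properties. They are orthogonal to all eigenvectors of $WB$ whose eigenvalues lie outside the long components, and
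\begin{equation}\label{eq:orth}
v_\gamma^*G(ie^a)v_{\gamma'}=0\qquad(\gamma\ne\gamma',\ a\in\mathcal G).
\end{equation}
By Lemma~\ref{lem:long}, each $v_\gamma$ is subject to a number of real linear conditions that is bounded in terms of $N$ and $k$. The choice is therefore possible for large $m$.

Define
\[
g_\gamma(\zeta)=v_\gamma^*G(\zeta)v_\gamma,\qquad x_\gamma(\zeta)=\sign\gamma-1/g_\gamma(\zeta).
\]
Both functions map the upper half-plane into itself. We have $g_\gamma(0)=\sign\gamma$ and $g_\gamma(\infty)=0$, so $x_\gamma(0)=0$ and $x_\gamma(\infty)=\infty$. All poles of $g_\gamma$ lie in long components of $\Sigma$.

Let $\rho$ be as in Lemma~\ref{lem:res}. For $1\le j\le N$ and $a\in\mathbb Z$, we put
\[
\theta_j(a)=\max_{\gamma=\pm2^j}\Im x_\gamma(ie^a)\quad\text{if}\quad\max_{\gamma=\pm2^j}|x_\gamma(ie^a)|\le\rho,
\]
and $\theta_j(a)=0$ otherwise. Let $\theta(a)=N^{-1}\sum_j\theta_j(a)$.

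\emph{Step 2: the sum of $\theta$ is bounded below.} Fix $j$, and let $y_j>0$ be the first $y$ at which one of $|x_{\pm2^j}(iy)|$ equals $\rho$. Denote the corresponding function by $x$. The Schwarz--Pick lemma gives $|x'(iy)|\le\Im x(iy)/y$. In particular, $\Im x(iy)\le e\,\Im x(ie^a)$ for $e^a\le y\le e^{a+1}$. Hence
\[
\rho\le\int_0^{y_j}\Im x(iy)\,\frac{dy}y\le e\sum_a\theta_j(a).
\]
Averaging over $j$, we obtain
\begin{equation}\label{eq:mass}
\sum_a\theta(a)\ge\rho/e.
\end{equation}

\emph{Step 3: small values of $\theta$ contribute little.} By~\eqref{eq:scal}, we may take $B'=B$ and $w=(\eta/2)^{1/2}v_\gamma$ in~\eqref{eq:Phi}. Then $\Phi=\eta g_\gamma/2$. This function is strictly increasing between its poles and vanishes at infinity, so every component of $\{|\Phi|\ge1\}$ contains a pole. By~\eqref{eq:loewner}, this set lies in the long components of $\Sigma$.

If $|x_\gamma(\zeta)|\le\rho$, then $|\Phi(\zeta)|\le1$, and
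\[
\Im x_\gamma(\zeta)\lesssim\Im\Phi(\zeta)\lesssim\omega\bigl(\Phi(\zeta),\mathbb R\setminus(-1,1)\bigr)=\omega\bigl(\zeta,\{|\Phi|\ge1\}\bigr).
\]
Consequently, with $I$ running over the long components of $\Sigma_+$ and $\Sigma_-$,
\[
\theta(a)\lesssim\sum_I\int_Ie^{-|s-a|}\,ds.
\]
It follows that $\theta(a)\lesssim e^{-N}$ for $a\notin\mathcal G$. Since $|I|\ge2\eta$, it also follows that
\[
\sum_a\theta(a)^{1/2}\lesssim\sum_I(|I|+1)\lesssim|\Sigma_+|+|\Sigma_-|\lesssim\log N.
\]
The values $\theta(a)<N^{-\beta/2}$ therefore contribute $O(N^{-\beta/4}\log N)$ to~\eqref{eq:mass}. For large $N$, the remaining values are taken on $\mathcal G$, and their sum is at least $\rho/6$.

We arrange these remaining values in decreasing order. Since $\sum r^{-2}<2$, for some $r$ the $r$th value $t$ is at least $\rho/(12r^2)$. Thus there are $a_1<\dots<a_r$ in $\mathcal G$ such that
\begin{equation}\label{eq:level}
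\theta(a_1),\dots,\theta(a_r)\ \ge\ t\ \ge\ \max\{N^{-\beta/2},\ \rho/(12r^2)\}.
\end{equation}

\emph{Step 4: $\Sigma$ almost covers both half-axes near these points.} Fix $a\in\{a_1,\dots,a_r\}$, and let $\zeta=ie^a$. Since $\theta_j\le1$, at least $tN/2$ indices $j$ satisfy $\theta_j(a)\ge t/2$. For at least half of them, the maximum defining $\theta_j(a)$ is attained for the same sign of $\gamma$. Denote these indices by $j_1>\dots>j_n$. Then $n\ge tN/4\ge n_0$ for large $N$.

We apply Lemma~\ref{lem:segment} with $\gamma_h=(-1)^{h-1}2^{j_h}$, $h=1,\dots,n$. Let $Q$ have the orthonormal columns $v_{\gamma_1},\dots,v_{\gamma_n}$, and set
\[
B'=B+Q(B_0-S_0)Q^*,\qquad w=Qu.
\]
Then $B'+\tau ww^*$ is a modification for $|\tau|\le1$. By~\eqref{eq:orth}, $Q^*G(\zeta)Q=(S_0-\diag(x_{\gamma_h}(\zeta)))^{-1}$. The resolvent identity now gives
\[
Q^*(B'-\zeta W^{-1})^{-1}Q=\bigl(B_0-\diag(x_{\gamma_h}(\zeta))\bigr)^{-1}.
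\]
By Lemma~\ref{lem:res}, the function~\eqref{eq:Phi} satisfies $\Im\Phi(\zeta)\gtrsim t\,(tN)^{2\beta}\ge t^2N^{2\beta}$. By~\eqref{eq:loewner}, $\omega(\zeta,\mathbb R\setminus\Sigma)\le2/(\pi\Im\Phi(\zeta))$. Hence, for a constant $c_1=c_1(\eta)$,
\begin{equation}\label{eq:thick}
\int_{\mathbb R\setminus(\Sigma_+\cap\Sigma_-)}e^{-|s-a|}\,ds\le\delta:=c_1t^{-2}N^{-2\beta},\qquad a\in\{a_1,\dots,a_r\}.
\end{equation}

\emph{Step 5: adding the lengths.} By~\eqref{eq:level}, $\delta\le c_1N^{-\beta}\le1/(2e)$ for large $N$, and $\delta\lesssim r^4N^{-2\beta}$. By~\eqref{eq:thick}, the set $\Sigma_+\cap\Sigma_-$ misses a length of at most $1$ in each of the intervals
\[
[a_1-\log(1/\delta),\,a_1],\qquad[a_r,\,a_r+\log(1/\delta)].
\]
It misses at most $e\delta\le1/2$ in each interval $[a_j,a_j+1]$ with $j<r$. All these intervals have disjoint interiors, so
\[
|\Sigma_+\cap\Sigma_-|\ge2\log(1/\delta)-2+\frac{r-1}2\ge4\beta\log N-8\log r+\frac r2-O(1).
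\]
The function $r/2-8\log r$ is bounded below, which proves~\eqref{eq:alt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume~\eqref{eq:assume}, with $m$ as in Lemma~\ref{lem:measure}. By~\eqref{eq:poly}, there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and $|p|\le\varepsilon$ on $\mathcal F$. The set $\mathcal E=\{\lambda\in\mathbb R:|p(\lambda)|\le\varepsilon\}$ consists of at most $k$ compact intervals, possibly degenerate, and $\Sigma$ lies within relative distance $2/k$ of it. Hence $\int_{\Sigma\setminus\mathcal E}dt/|t|\le4$.

In the first case of~\eqref{eq:alt}, we apply Lemma~\ref{lem:remez} to $p(\lambda)$ or $p(-\lambda)$, with $\ell=8\beta\log N-4$. In the second case, we apply it to the polynomial $p_e$ defined by $p_e(\lambda^2)=(p(\lambda)+p(-\lambda))/2$. Squaring doubles the logarithmic measure, so we can take $\ell=8\beta\log N-O(1)$. In both cases,
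\[
k\ge c_0N^{4\beta}\log(1/\varepsilon)
\]
for $N\ge N_0$, where $c_0$ and $N_0$ depend only on $\eta$.

Now let $k$ be the largest integer strictly below $c_0N^{4\beta}\log(1/\varepsilon)$. If $k=0$, then~\eqref{eq:lower} is trivial. Otherwise~\eqref{eq:assume} fails for every $T$ once $m$ is large, and this is~\eqref{eq:lower}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Suppose that a symmetric indefinite matrix is known to the relative accuracy~\eqref{eq:eta}. Corollaries~\ref{cor:upper} and~\ref{cor:lower} show that the inverse absolute value of the approximation gives the best worst-case PMINRES iteration count among all SPD preconditioners, up to a factor that depends only on $\eta$. Compared with the indefinite iteration~\eqref{eq:rich}, positive definiteness costs the factor $(\log\kappa)^{(4/\pi)\arcsin\eta}$. This factor is unbounded for every $\eta>0$, but grows more slowly than $\log^2\kappa$.

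The lower bound concerns the worst case over general matrices of large order. It does not apply to preconditioners that use $A$ itself, and it does not exclude better results for a particular class of problems, such as the shifted Laplacian of~\cite{VK}. The norm in~\eqref{eq:eta} also matters. If the error is bounded by $\eta|C|$ instead of $\eta|A|$, then the eigenvalues of $|C|^{-1}A$ are within $\eta$ of $\pm1$, and there is no loss.

\begin{thebibliography}{99}

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, New York, 1995.

\bibitem{ESW} H.~C. Elman, D.~J. Silvester, and A.~J. Wathen, \emph{Finite Elements and Fast Iterative Solvers}, Oxford University Press, 2005.

\bibitem{GMPS} P.~E. Gill, W.~Murray, D.~B. Poncele\'on, and M.~A. Saunders, \emph{Preconditioners for indefinite systems arising in optimization}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~292--311.

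\bibitem{GG} A.~Greenbaum and L.~Gurvits, \emph{Max-min properties of matrix factor norms}, SIAM J. Sci. Comput., 15 (1994), pp.~348--358.

\bibitem{GKMV} L.~Grubi\v{s}i\'c, V.~Kostrykin, K.~A. Makarov, and K.~Veseli\'c, \emph{Representation theorems for indefinite quadratic forms revisited}, Mathematika, 59 (2013), pp.~169--189; arXiv:1003.1908.

\bibitem{Kato61} T.~Kato, \emph{Fractional powers of dissipative operators}, J. Math. Soc. Japan, 13 (1961), pp.~246--274.

\bibitem{Kato73} T.~Kato, \emph{Continuity of the map $S\to|S|$ for linear operators}, Proc. Japan Acad., 49 (1973), pp.~157--160.

\bibitem{McI} A.~McIntosh, \emph{On the comparability of $A^{1/2}$ and $A^{*1/2}$}, Proc. Amer. Math. Soc., 32 (1972), pp.~430--434.

\bibitem{PS} C.~C. Paige and M.~A. Saunders, \emph{Solution of sparse indefinite systems of linear equations}, SIAM J. Numer. Anal., 12 (1975), pp.~617--629.

\bibitem{PW} J.~Pestana and A.~J. Wathen, \emph{A preconditioned MINRES method for nonsymmetric Toeplitz matrices}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~273--288.

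\bibitem{Sch} S.~Schechter, \emph{On the inversion of certain matrices}, Math. Tables Aids Comput., 13 (1959), pp.~73--77.

\bibitem{VK} E.~Vecharynski and A.~V. Knyazev, \emph{Absolute value preconditioning for symmetric indefinite linear systems}, SIAM J. Sci. Comput., 35 (2013), pp.~A696--A718; arXiv:1104.4530.

\bibitem{VS} K.~Veseli\'c and I.~Slapni\v{c}ar, \emph{Floating-point perturbations of Hermitian matrices}, Linear Algebra Appl., 195 (1993), pp.~81--116.

\end{thebibliography}
\end{document}
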